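# Hierarchical Reinforcement Learning with Noisy Causal Effects: The Optimal Cost of Targeted Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal hierarchical reinforcement learning ranks subgoals by their estimated causal effect on the final goal. Khorasani et al. (2025) showed that exact estimates reduce the training cost on trees from quadratic to polylogarithmic. We determine what the best strategy can achieve, in their cost model, when the estimates are noisy. Each subgoal receives one independent estimate, with a known law $P$ if it is an ancestor of the goal and a known law $Q$ otherwise.

Our main result concerns single-root acyclic AND/OR structures with $n$ subgoals, at most $a$ ancestors and out-degree at most $b$. Fix $b$ and a nondegenerate pair $P,Q$, and suppose that their Rényi divergence of order $1/(1+\rho)$ equals $\log b$. If $a$ exceeds a constant multiple of $\log n$, the minimax cost is, up to polylogarithmic factors, $\min\{n^2,a^{2+2/\rho}\}$ for $\rho\ge2$ and $\min\{n^2,a^{1+\rho}n^{2-\rho}\}$ for $\rho\le2$. On complete trees we find the optimal cost up to a constant factor. On semi-Erdős–Rényi graphs with AND subgoals and Gaussian estimates we find its exponent.

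## 1. Introduction

When rewards are sparse, an agent may have to master many intermediate subgoals before it receives any feedback. Hierarchical reinforcement learning (HRL) trains a policy for each subgoal. Its efficiency depends on how little effort goes to subgoals that are irrelevant to the final goal.

The HRC framework of Khorasani et al. (2025) treats achieving a subgoal as an intervention, and uses estimated causal effects to decide where to intervene next. On a $b$-ary tree with $n$ subgoals, its targeted strategy costs $O(b\log^2n)$, against $\Omega(bn^2)$ for random selection. On a random acyclic graph with edge probability $c\log n/(n-1)$, the corresponding bounds are $O(n^{4/3+2c/3}\log n)$ and $\Omega(n^2)$.

Both upper bounds use estimates so accurate that only ancestors of the final goal are ever selected. These estimates concern a goal that the agent cannot yet achieve, so errors must be expected. In this paper, we determine how far the accuracy requirement can be relaxed under independent errors. Our main contributions are as follows:

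- We find the minimax cost over single-root acyclic AND/OR structures of bounded out-degree, up to polylogarithmic factors, when the allowed number of ancestors is at least a large multiple of $\log n$ (Theorem 6.2). The lower bound holds for every strategy. A simple ranking rule attains it without knowing the subgoal types, the number of subgoals or the number of ancestors.
- On complete trees, for fixed nondegenerate noise, the optimal cost is $\Theta(\log^2n+n^{2-2D_{1/3}/\log b}/\log n)$, where $D_{1/3}$ is a Rényi divergence (Theorem 6.4). The $O(\log^2 n)$ guarantee therefore survives exactly when $D_{1/3}\ge\log b$. The original causal effect rule costs $n^{2-o(1)}$ under Gaussian noise of any fixed level (Proposition 6.5).
- On the random graphs, with AND subgoals and Gaussian estimates, we find the optimal exponent (Theorem 6.6). A polynomial saving over random selection requires a signal-to-noise ratio of order $\sqrt{\log n}$.

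## 2. Related Work

**Causal hierarchical reinforcement learning:** Hu et al. (2022) build a subgoal hierarchy by causal discovery, and Zhao et al. (2026) add delayed effects. Khorasani et al. (2025) introduced the cost model and the targeted strategies that we study. Their lower bounds concern the random strategy only. We know of no earlier bound in this model that applies to all strategies with noisy estimates.

**Search in trees with noisy information:** Boczkowski et al. (2016) search a tree of degree $\Delta$ using permanently noisy pointers, and find a threshold of order $1/\sqrt\Delta$ for the expected search time. Arias-Castro et al. (2008) study the detection of a path whose observations have an anomalous law.

The closest work is the theory of sequential decoding. Our rule for trees is the stack algorithm (Jelinek, 1969) with the metric of Fano (1963). The decoding effort has a Pareto tail (Savage, 1966; Jacobs and Berlekamp, 1967), whose index corresponds to our $\rho$. Arıkan (1996) determined when its moments are bounded. The threshold and the power of $n$ in Theorem 6.4 are the counterparts of those results, and our lower bound for trees refines Arıkan's use of Hölder's inequality. What we add for trees is the exact order, including the critical case.

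That theory concerns one hidden path in a tree. Theorem 6.2 shows that conjunctions and shared subgoals lead to larger exponents.

**Other tools:** Our rule for general structures adapts the CUSUM statistic of Page (1954). We count pairs of paths as in the tree-graph inequality of Aizenman and Newman (1984), and bound a martingale as in Biggins (1992). The scaling in Theorem 6.6 is that of Donoho and Jin (2004). Ancestor counts in random acyclic graphs were studied by Pittel and Tungol (2001).

## 3. Problem Statement and Notations

A *subgoal structure* is a directed acyclic graph on $n$ subgoals, each of type AND or OR, with a final subgoal $g$. The set $\mathcal A$ of *ancestors* consists of $g$ and all subgoals with a path to $g$. Logarithms are natural.

HRC maintains an intervention set $IS$, initially empty. A subgoal is *controllable* if it is a root, an OR subgoal with a parent in $IS$, or an AND subgoal with all its parents in $IS$. Each iteration adds one new controllable subgoal to $IS$. The run ends when $g$ is added.

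We keep the error-free discovery and training of Khorasani et al. (2025, Assumption 7.1). Thus an edge $u\to v$ is discovered exactly when $u\in IS$ and $v$ is controllable.

**Definition 3.1 (Noisy estimates).** Each subgoal $v$ has an estimated causal effect $X_v$, which is revealed when $v$ becomes controllable. Given the structure, the estimates are independent, with $X_v\sim P$ for $v\in\mathcal A$ and $X_v\sim Q$ otherwise.

The errors are persistent, like those of a learned model that is queried repeatedly.

**Definition 3.2 (Strategy).** A strategy selects the next subgoal as a possibly random function of everything observed so far. It may know $P$, $Q$ and the family of structures, and it recognizes $g$ once $g$ is controllable. The other subgoals are named by a uniformly random permutation, so their names carry no information.

We assume $P\ll Q$ and write $\Lambda=dP/dQ$. The Rényi divergence of order $\alpha\in(0,1)$ is
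$$D_\alpha=-\frac1{1-\alpha}\log\mathbb E_Q\Lambda^\alpha .$$
In the *Gaussian case*, $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$ with $\mu>0$, and $D_\alpha=\alpha\mu^2/2$.

## 4. Formulating the Cost

Let $N$ be the number of iterations, and let $N_k$ be the number of subgoals that become controllable in iteration $k$. The transition costs of Khorasani et al. (2025), under their Assumption 7.3, add up to
$$\mathrm{Cost}=\sum_{k=1}^N(k+1)\,w\,(T+T'N_k).$$
Here $T$ and $T'$ count trajectories for sampling and training, and $w$ is the expected number of probes per subgoal. We treat all three as positive constants. If all out-degrees are at most $b$, then
$$\tfrac12wTN^2\le\mathrm{Cost}\le2w(T+bT')N^2. \tag{1}$$
By the cost of a strategy we mean $\mathbb E\,\mathrm{Cost}$. For fixed $b$, it has the same order as $\mathbb EN^2$.

## 5. Targeted Strategies with Noisy Estimates

Put $\xi_v=\Lambda(X_v)/b$. Each rule selects a controllable subgoal outside $IS$ of highest priority, breaking ties arbitrarily.

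**Causal Effect Ranking Rule.** The priority of $v$ is $X_v$. This is the rule of Khorasani et al. (2025).

**Path Ranking Rule.** On a tree, the priority $\Pi(v)$ is the product of $\xi_u$ over the path from the root to $v$, excluding the root.

**Capped Ranking Rule.** The root has priority $\kappa=1$. At each iteration, the other priorities are recomputed in topological order by
$$\kappa(v)=\min\Big\{1,\ \xi_v\max_{u\to v\text{ discovered}}\kappa(u)\Big\}.$$
The cap stops a long run of favorable estimates from justifying an extensive search of the dead ends below it.

## 6. Cost Analysis

All proofs are in the Appendix. Except in Theorem 6.6, we make the following assumption.

**Assumption 6.1.** The integer $b\ge2$ and the laws $P,Q$ are fixed, and $\Lambda$ is not $P$-almost surely constant. Implicit constants may depend on $b$, $P$ and $Q$.

Let $\mathcal G(n,a)$ be the class of subgoal structures with $n$ subgoals, one root, out-degrees at most $b$, and $|\mathcal A|\le a$.

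**Theorem 6.2 (General structures).** *Under Assumption 6.1, suppose $D_{1/(1+\rho)}=\log b$ for some $\rho\in(0,\infty)$. Define*
$$\Psi(n,a)=\begin{cases}\min\{n^2,\ a^{2+2/\rho}\},&\rho\ge2,\\[2pt] \min\{n^2,\ a^{1+\rho}n^{2-\rho}\},&\rho\le2.\end{cases}$$

1. *On every structure in $\mathcal G(n,a)$, the capped rule costs $O(\Psi(n,a)\log n)$. If $\rho>2$, it costs $O(a^{2+2/\rho})$, regardless of $n$.*
2. *There is a constant $K$ such that, for large $n$ and $K\log n\le a\le n$, every strategy costs at least $\Psi(n,a)/(\log n)^K$ on some structure in $\mathcal G(n,a)$.*

The lower bound combines two effects. An AND goal gives no feedback until all its parents are in $IS$, so one underestimated branch forces a wider search around every branch. OR subgoals let dead ends share nodes, so $n$ subgoals can imitate a much larger tree.

**Remark 6.3.** If no such $\rho$ exists, continuity of $D_\alpha$ leaves two cases.

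- If $D_\alpha>\log b$ for all $\alpha$, the proof of part 1 applies to every $\rho$. The cost is $O(a^{2+\varepsilon})$ for every $\varepsilon>0$.
- If $D_\alpha<\log b$ for all $\alpha$, the minimax cost is $n^{2-o(1)}$ for $a\ge\log^2n$. Indeed, an extra independent Gaussian estimate can only help, and its strength can be chosen so that part 2 applies with arbitrarily small $\rho$.

**Theorem 6.4 (Trees).** *Under Assumption 6.1, let the structure be a complete $b$-ary tree whose final subgoal is a leaf. The optimal cost over all strategies is*
$$\Theta\left(\log^2n+\frac{n^{2-2D_{1/3}/\log b}}{\log n}\right),$$
*and the path rule attains it.*

Rényi divergences add over independent samples. Hence $\lceil\log b/D_{1/3}\rceil$ independent estimates per subgoal are necessary and sufficient for cost $O(\log^2 n)$.

**Proposition 6.5.** *On the same trees, in the Gaussian case with any fixed $\mu$, the causal effect rule costs $n^{2-o(1)}$.*

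Table 1 collects these results for Gaussian estimates. For $1<\sigma<3$ and polylogarithmic $a$, the worst-case exponent is $3/2$ times the exponent for complete trees.

**Table 1.** Costs in the Gaussian case, with $\sigma=\mu^2/(2\log b)$ and $\log^2n\le a\le n$. The notation $\tilde\Theta$ hides powers of $\log n$.

| | $0<\sigma\le1$ | $1<\sigma<3$ | $\sigma\ge3$ |
|---|---|---|---|
| Tree, causal effect rule | $n^{2-o(1)}$ | $n^{2-o(1)}$ | $n^{2-o(1)}$ |
| Tree, best strategy | $\Theta(n^{2-2\sigma/3}/\log n)$ | $\Theta(n^{2-2\sigma/3}/\log n)$ | $\Theta(\log^2n)$ |
| $\mathcal G(n,a)$, minimax | $n^{2-o(1)}$ | $\tilde\Theta(\min\{n^2,a^\sigma n^{3-\sigma}\})$ | $\tilde\Theta(\min\{n^2,a^{2\sigma/(\sigma-1)}\})$ |

The *semi-Erdős–Rényi graph* has vertices $1,\dots,n$ and final subgoal $n$. It contains each edge $i\to j$ with $i<j$ independently with probability $p=c\log n/(n-1)$.

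**Theorem 6.6 (Random graphs).** *Fix $0<c<1$ and $r>0$. Let all subgoals of the semi-Erdős–Rényi graph be of type AND, and let the estimates be Gaussian with $\mu^2=2r\log n$. The optimal cost, averaged over the graph, is $n^{\max\{2c,\varphi(r)\}+o(1)}$, where*
$$\varphi(r)=\begin{cases}2,&r\le c,\\ 2-2(\sqrt r-\sqrt c)^2,&c\le r\le9c/4,\\ 2+c-2r/3,&r\ge9c/4.\end{cases}$$
*The causal effect rule attains this exponent, and its upper bound holds for arbitrary subgoal types.*

## 7. Conclusion

We determined the optimal cost of targeted interventions under independent, persistent estimation errors. On single-root structures of bounded out-degree, accumulating evidence along paths keeps the cost polynomial in the number of ancestors when $D_{1/3}>\log b$. When $D_{1/3}<\log b$, every strategy pays a power of $n$, even on trees. The path and capped rules need the likelihood ratio. Correlated errors and estimates that improve during training are outside our model.

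## Appendix A. Auxiliary Lemmas

The letter $C$ denotes constants that may change from line to line. We use two classical inequalities.

- *Kolmogorov–Rogozin* (Rogozin, 1961). A sum of $j$ i.i.d. nonconstant real variables lies in any given unit interval with probability at most $C/\sqrt{j+1}$.
- *von Bahr–Esseen* (1965). For martingale differences $d_i$ and $1\le q\le2$, we have $\mathbb E|\sum_i d_i|^q\le2\sum_i\mathbb E|d_i|^q$.

Let $\Pi_j$ be a product of $j$ independent copies of $\xi=\Lambda/b$, with $\Pi_0=1$. For $0<\alpha<1$, define
$$\theta(\alpha)=b\,\mathbb E_Q\xi^\alpha=\mathbb E_P\xi^{\alpha-1}=e^{(1-\alpha)(\log b-D_\alpha)},$$
and put $\theta(1)=1$. By Assumption 6.1, $\theta$ is strictly log-convex, so
$$\theta(\beta)<\max\{\theta(\alpha),1\}\qquad(\alpha<\beta<1). \tag{2}$$
If $\theta(\alpha)\le1$, then $\Pi_j^{\alpha-1}$ is a nonnegative supermartingale under $P$. The maximal inequality gives, for every $h$,
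$$P\big(\min_{j\le h}\Pi_j\le t\big)\le t^{1-\alpha}. \tag{3}$$
The *tilted law* $\tilde P$ has density $b\xi^\alpha/\theta(\alpha)$ with respect to $Q$. For $t>0$,
$$b^jQ(\Pi_j\ge t)=\theta(\alpha)^j\,\tilde{\mathbb E}[\Pi_j^{-\alpha};\,\Pi_j\ge t]. \tag{4}$$
Set $u_h=1$ if $\theta(\alpha)\le1$, and $u_h=\theta(\alpha)^h/\sqrt{h+1}$ otherwise.

**Lemma A.1.** *Fix $\alpha\in(0,1)$. For all $h\ge0$ and $t>0$,*
$$U_h(t):=\sum_{j=0}^hb^jQ(\Pi_j\ge t)\le Cu_ht^{-\alpha}.$$

*Proof.* Split the expectation in (4) according to the integer part of $\log(\Pi_j/t)$. This gives
$$U_h(t)\le \frac{t^{-\alpha}}{1-e^{-\alpha}}\sup_I\sum_{j=0}^h\theta(\alpha)^j\tilde P(\log\Pi_j\in I),$$
where $I$ ranges over unit intervals. If $\theta(\alpha)<1$, the sum is bounded. If $\theta(\alpha)>1$, it is $O(u_h)$ by the Kolmogorov–Rogozin inequality.

If $\theta(\alpha)=1$, take $0<\varepsilon<1-\alpha$. By the strong Markov property at the first visit to $I$, the sum is at most
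$$\sum_j\tilde P(\log\Pi_j\ge-1)\le e^\varepsilon\sum_j\theta(\alpha+\varepsilon)^j,$$
which is finite by (2). ∎

**Lemma A.2.** *Fix a structure with out-degrees at most $b$ and a nonempty set $B\subseteq\mathcal A$. Consider a directed subforest of non-ancestors whose roots are children of members of $B$ and whose paths have at most $h$ nodes. The forest may depend on the estimates. Let $Y(t)$ count its nodes $v$ for which the product of $\xi$ along the forest path to $v$, both ends included, is at least $t$. Then*
$$\mathbb EY(t)\le C|B|u_ht^{-\alpha}.$$
*If $\alpha<1/2$, the same bound holds for $\|Y(t)\|_2$.*

*Proof.* The structure has at most $|B|b^j$ paths of $j$ non-ancestors that start at a child of $B$. Hence $\mathbb EY(t)\le|B|U_h(t)$.

Two forest paths agree in their first $i\ge0$ nodes and are disjoint afterwards. Sum over all pairs of paths of this shape in the structure. Conditioning on the common part, we obtain
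$$\mathbb EY(t)^2\le|B|^2\sum_{i=0}^hb^i\,\mathbb E_Q\big[U_{h-i}(t/\Pi_i)^2\big]\le C|B|^2t^{-2\alpha}\sum_{i=0}^h\theta(2\alpha)^iu_{h-i}^2,$$
where $U_h(\infty)=0$. The last sum is $O(u_h^2)$ by (2). When $\theta(\alpha)>1$, this also uses $h+1\le(i+1)(h-i+1)$. ∎

## Appendix B. Analysis for General Structures

Let $\alpha=1/(1+\rho)$, so that $\theta(\alpha)=1$. Put $f(m)=\min\{1,a^{1+\rho}m^{-\rho}\}$. Then
$$\Psi(n,a)=\max_{a\le m\le n}m^2f(m). \tag{5}$$

### B.1 Upper bound

This part uses only $\theta(\alpha)\le1$.

**Ancestors keep a high priority.** For each non-root ancestor $v$, fix a parent $v'$ independently of the estimates. Define $\tau_v=\min\{1,\xi_v\tau_{v'}\}$, with value $1$ at the root, and let $\tau=\min_{v\in\mathcal A}\tau_v$. The value $\tau_v$ is the smallest partial product along a fixed path read backwards from $v$. So (3) gives $\mathbb P(\tau\le t)\le at^{1-\alpha}$.

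At any iteration, let $v$ be the first ancestor outside $IS$ in a topological order. All nodes with a path to $v$, other than $v$, are in $IS$. Thus $v$ is controllable, its fixed path is discovered, and $\kappa(v)\ge\tau_v$. Every selected subgoal therefore has priority at least $\tau$.

**Few non-ancestors do.** Put $\kappa^*=1$ on $\mathcal A$. For $v\notin\mathcal A$, put $\kappa^*(v)=\xi_v\max_{u\to v}\kappa^*(u)$, with the maximum over all parents. By induction, $\kappa\le\kappa^*$ at all times.

Linking each non-ancestor to a maximizing parent gives a forest as in Lemma A.2, with $B=\mathcal A$ and $Y(t)=|\{v\notin\mathcal A:\kappa^*(v)\ge t\}|$. The function $Y$ is independent of $\tau$, and
$$N\le\min\{n,\ a+Y(\tau)\}.$$

**Summing over scales.** Let $t_j=2^{-j/\alpha}$ and $m_j=2^ja$, and let $J$ be least with $m_J\ge n$. Then $\mathbb P(\tau\le t_j)\le f(m_j)$. The event $\tau\le t_J$ contributes at most $n^2f(n)\le\Psi$ to $\mathbb EN^2$. For $j<J$, Lemma A.2 bounds the contribution of $t_{j+1}<\tau\le t_j$ as follows.

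- If $\rho>1$, then $\alpha<1/2$, and the contribution is at most $Cm_j^2f(m_j)\le C\Psi$.
- If $\rho\le1$, use $N^2\le nN$. The contribution is at most $Cnm_jf(m_j)\le Cn^2f(n)$, since $mf(m)$ is nondecreasing.

As $J=O(\log n)$, we get $\mathbb EN^2=O(\Psi\log n)$. If $\rho>2$, the terms $m_j^2f(m_j)$ decay geometrically on both sides of $m=a^{1+1/\rho}$, so their sum is $O(a^{2+2/\rho})$. With (1), this proves part 1 of Theorem 6.2.

### B.2 Lower bound

Fix $m\in[a,n]$. By (1) and (5), it suffices to construct a random structure in $\mathcal G(n,a)$ on which every strategy satisfies
$$\mathbb P\big(N\ge m/(\log n)^{C}\big)\ge f(m)/(\log n)^{C}. \tag{6}$$

**Step 1: Parameters.** Let $\ell=\lceil K_0\log n\rceil$ for a large constant $K_0$. Take $K$ large enough that $a\ge4b\ell$. Set
$$k=\Big\lceil\frac a{\ell^3}\Big\rceil,\qquad W=\Big\lfloor\frac n{2\ell}\Big\rfloor,\qquad t=\Big(\frac km\Big)^{1/\alpha},\qquad x=\Big\lfloor\frac m{64b^2\ell^2}\Big\rfloor .$$
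For large $n$ we have $4b\ell\le t^{-\alpha}\le n$. We claim that some $L\in\{1,\dots,\ell\}$ satisfies
$$b^LQ(\Pi_L\ge t)\ge\frac{t^{-\alpha}}{8b\ell^2}. \tag{7}$$

We have $\tilde{\mathbb E}\xi^{-\alpha}\le b$. So with tilted probability at least $3/4$, none of the first $\ell$ factors $\xi^{-\alpha}$ exceeds $4b\ell$. With $\varepsilon=(1-\alpha)/2$ and $K_0$ large, (2) also gives
$$\tilde P(\Pi_\ell\ge t)\le t^{-\varepsilon}\theta(\alpha+\varepsilon)^\ell\le1/4.$$
Hence, with tilted probability at least $1/2$, the sequence $\Pi_j^{-\alpha}$ visits $(t^{-\alpha}/(4b\ell),\,t^{-\alpha}]$ at some time $1\le j\le\ell$. Some fixed time $L$ has probability at least $1/(2\ell)$ of such a visit. Now (4) gives (7).

**Step 2: The structure.** Take $L$ layers of OR subgoals. The first layer consists of $k$ *starts* $s_1,\dots,s_k$, and every other layer has $W$ nodes. Each node outside the last layer owns $b$ *slots*. Each slot is an edge to an independent uniform node of the next layer.

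A *route* is a start followed by a sequence of $L-1$ slot numbers. There are $kb^{L-1}$ routes, and each traces a path ending in the last layer.

Independently, make each start *active* with probability $1/2$, and plant a uniform route from each active start. Then complete the structure as follows.

- Delete every slot that points to a node of a planted route and is not itself used by a planted route.
- Add a path $c_1\to\dots\to c_k\to g$ and the edges $c_i\to s_i$.
- Make $g$ an AND subgoal whose other parents are the ends of the planted routes.
- Remove the nodes unreachable from $c_1$, and pad to $n$ nodes with a path below $g$.

The ancestors are $g$, the nodes $c_i$ and the nodes of the planted routes. There are at most $1+k+kL\le a$ of them. After merging parallel edges, the structure lies in $\mathcal G(n,a)$.

We may let the strategy see the labels used in this construction. When it selects a node, we also show it where each slot of that node points, or that the slot was deleted. This only adds information, since the strategy can generate random names itself.

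Extend the strategy arbitrarily to all histories, and run it with $g$ withheld. Let $S$ consist of its first $x$ selections, or of all of them if it runs out of subgoals. Let $F$ be the event that some planted route ends outside $S$. The real run agrees with this run until $g$ is controllable, so $F$ implies $N>x$.

**Step 3: Routes that the strategy has not ruled out.** Generate the estimates in the layers by giving every node a *base estimate* from $Q$, and then replacing those on planted routes by fresh draws from $P$.

Call a route *heavy* if the product of $\xi$ over its base estimates is at least $t$. Let $H$ be the number of heavy routes. By (7),
$$y:=\mathbb EH\ge\frac m{8b^2\ell^2}\ge8x .$$

A *side slot* of a route $\gamma$ points to a node of $\gamma$ but is not used by $\gamma$. Call $\gamma$ *clean* if no node of $S$ owns a side slot of $\gamma$. Call $\gamma$ *open* if it is clean, its start is inactive, it meets no planted route, and it ends outside $S$. Let $H'$ be the number of heavy open routes.

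Fix $\gamma$ with an inactive start. Condition on its nodes, on the base and replacement estimates of all nodes, and on the active starts and their slot numbers. Expose the remaining slots, first along the planted routes and then as the strategy selects their owners. At most $kL+bx$ slots are exposed, and each points to $\gamma$ with conditional probability $1/W$. So the probability that $\gamma$ meets a planted route or is not clean is at most $(kL+bx)/W=o(1)$.

If a clean route ends in $S$, then all its nodes lie in $S$, because each can become controllable only through its predecessor on the route. Two distinct such routes cannot have the same end, since one would contain a side slot of the other. Hence at most $x$ clean routes end in $S$. For large $n$,
$$\mathbb EH'\ge(1/2-o(1))y-x\ge y/4. \tag{8}$$

**Step 4: Planting one more route.** Fix a route $\gamma$ from $s_i$. Condition on all slots before deletion, on the choices at the other starts, and on the strategy's randomness. Suppose $\gamma$ meets none of the other planted routes. We compare two alternatives:

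- (0) the start $s_i$ is inactive;
- (1) the route $\gamma$ is planted.

The ratio of the prior probability of (1) to that of (0) is $b^{1-L}$. The density of the estimates under (1) relative to (0) is $\prod_{v\in\gamma}\Lambda(X_v)$. The product of these two ratios is $b\prod_{v\in\gamma}\xi_v$.

For the same estimates, the two runs agree up to and including the first selection of an owner of a side slot of $\gamma$. So the following event holds under (0) exactly when it holds under (1): $\gamma$ is clean, it ends outside $S$, and all other planted routes end in $S$. Therefore
$$\mathbb P(\gamma\text{ is the only planted route ending outside }S)\ge t\,\mathbb P(\gamma\text{ is heavy and open, and }F\text{ fails}).$$
The events on the left are disjoint subsets of $F$. Summing over $\gamma$ and using (8) gives
$$\mathbb P(F)\ge t\,\mathbb E[H';F^c]\ge t\big(y/4-\mathbb E[H;F]\big). \tag{9}$$

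**Step 5: A moment bound.** Fix $q\in(1,2]$ with $\alpha q<1$, and let $\eta=\theta(\alpha q)$. By (2), $\eta<1$. We show that $\|H\|_q\le Cm$.

In this step we use the base estimates and the slots before deletion. Let $z_v$ be the sum of $(\prod\xi)^\alpha$ over all slot paths from a start to $v$. Then $z_v=\xi_v^\alpha\zeta_v$, where $\zeta_v=1$ for starts, and otherwise $\zeta_v$ is the sum of $z_u$ over the slots $u\to v$. Define
$$Z_j=\sum_{v\in\text{layer }j}z_v,\qquad R_j=\sum_{v\in\text{layer }j}\mathbb Ez_v^q,\qquad M=\max_{j\le L}\mathbb EZ_j^q<\infty .$$

Every node outside the last layer owns $b$ slots, so
$$Z_j-k/b=\sum_{v\in\text{layers }1,\dots,j}(\xi_v^\alpha-1/b)\zeta_v .$$
Since $\mathbb E_Q\xi^\alpha=1/b$, these terms, taken in layer order, are martingale differences given the slots. The term for $v$ has $q$-th absolute moment at most $4\mathbb Ez_v^q$. The von Bahr–Esseen inequality yields
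$$M\le2k^q+16\sum_jR_j.$$

Next, write $\sum_v\zeta_v^q$ over layer $j+1$ as the sum of $z_u\zeta_v^{q-1}$ over the slots $u\to v$. Given the first $j$ layers and the head $v$ of one such slot, the mean of $\zeta_v$ is at most $z_u+bZ_j/W$. The map $z\mapsto z^{q-1}$ is concave and subadditive, so
$$R_{j+1}\le\eta R_j+(b/W)^{q-1}M,\qquad R_1\le k.$$
Thus $M\le Ck^q+C\ell W^{1-q}M$. Since $\ell W^{1-q}\to0$, we get $M\le Ck^q$. Finally, $H\le t^{-\alpha}Z_L$, so $\|H\|_q\le Ckt^{-\alpha}=Cm$.

**Step 6: Conclusion.** If $\mathbb E[H;F]\le y/8$, then (9) gives
$$\mathbb P(F)\ge\frac{tm}{64b^2\ell^2}=\frac{k^{1+\rho}m^{-\rho}}{64b^2\ell^2}\ge \frac{f(m)}{\ell^{C}}.$$
Otherwise, Hölder's inequality gives $y/8\le Cm\,\mathbb P(F)^{1-1/q}$, so $\mathbb P(F)\ge\ell^{-C}$. On $F$ we have $N\ge x+1\ge m/(64b^2\ell^2)$. This proves (6), and hence Theorem 6.2. ∎

## Appendix C. Analysis for the Tree

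Let $d=\Theta(\log n)$ be the depth, and let $v_0,\dots,v_d=g$ be the ancestors. Take $\alpha=1/3$ and write $\theta=\theta(1/3)$. Since $\theta^{3d}=\Theta(n^{2-2D_{1/3}/\log b})$, we must show that the optimal $\mathbb EN^2$ is $\Theta(d^2+\theta^{3d}/d)$.

### C.1 Upper bound

Let $\tau_i=\min_{i\le j\le d}\Pi(v_j)/\Pi(v_i)$. Suppose the path rule selects a non-ancestor $u$ whose root path leaves the ancestors at $v_i$. At that time some $v_j$ with $j>i$ is controllable and outside $IS$, so $\Pi(u)/\Pi(v_i)\ge\tau_i$.

Condition on the estimates of the ancestors. Apply Lemma A.2 with $B=\{v_i\}$ for each $i$, and then Minkowski's inequality. This gives
$$\mathbb EN^2\le Cd^2+C\,\mathbb E\Big(\sum_{i<d}u_{d-i}\,\tau_i^{-1/3}\Big)^2. \tag{10}$$
Bounding a maximum by a sum gives $\mathbb E\tau_i^{-2/3}\le\sum_{j=0}^{d-i}\theta^j$.

**Case $\theta>1$.** The summand with $d-i=h$ has $L^2$ norm at most $C\theta^{3h/2}/\sqrt{h+1}$. Summing these norms gives $\mathbb EN^2=O(\theta^{3d}/d)$.

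**Case $\theta\le1$.** Here $u_h=1$. For $i\le j$, let $\tau_{ij}=\min_{i\le l\le j}\Pi(v_l)/\Pi(v_i)$. Then
$$\tau_i^{-1/3}\le\tau_{ij}^{-1/3}+\big(\Pi(v_j)/\Pi(v_i)\big)^{-1/3}\tau_j^{-1/3}.$$
The variable $\tau_j$ is independent of $\tau_{ij}$ and of $\Pi(v_j)/\Pi(v_i)$. Integrating (3) shows that $\mathbb E\tau_{ij}^{-1/3}$ and $\mathbb E\tau_j^{-1/3}$ are at most $2$. Hence
$$\mathbb E\big[\tau_i^{-1/3}\tau_j^{-1/3}\big]\le4+\theta(2/3)^{j-i}(d+1).$$
By (2), $\theta(2/3)<1$. Summing over $i$ and $j$ in (10) gives $\mathbb EN^2=O(d^2)$.

### C.2 Lower bound

Every strategy has $N\ge d+1$, so it remains to prove $\mathbb EN^2=\Omega(\theta^{3d}/d)$. Since names are random, we may take $g$ to be a uniform leaf of a known tree.

Run the strategy, extended arbitrarily, with $g$ presented as an ordinary leaf that has a fresh estimate from $Q$. This run agrees with the real one until the parent of $g$ is selected. For $v$ at depth $d-1$, let $G_v$ be its rank in the order of selection among the nodes of that depth.

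Let $\mathbb E_0$ refer to the law in which all non-root estimates come from $Q$. Changing measure along the path to the parent of $g$ gives
$$\mathbb EN^2\ge\sum_v\mathbb E_0\big[\Pi(v)G_v^2\big].$$

Put $A=\sum_v\mathbb E_0\Pi(v)^{1/3}=\theta^{d-1}$. Under the tilted law, $\log\xi$ has finite variance, because $\tilde{\mathbb E}\xi^{\pm1/3}<\infty$. By Chebyshev's inequality, there is an interval $I=[z_0,z_1]$ with $\log(z_1/z_0)=O(\sqrt d)$ and
$$\sum_v\mathbb E_0\big[\Pi(v)^{1/3};\,\Pi(v)\in I\big]\ge A/2.$$

Let $r_0=A/(4z_1^{1/3})$ and $r_1=A/z_0^{1/3}$. Nodes of rank at most $r_0$ contribute at most $A/4$ to this sum. Hölder's inequality, applied to the other nodes, gives
$$\frac A4\le\big(\mathbb EN^2\big)^{1/3}\Big(\sum_v\mathbb E_0\big[G_v^{-1};\,\Pi(v)\in I,\ G_v>r_0\big]\Big)^{2/3}.$$

In the last sum, ranks in $(r_0,r_1]$ contribute at most $1+\log(r_1/r_0)=O(\sqrt d)$. Larger ranks contribute at most $1$, since the expected number of nodes with $\Pi(v)\ge z_0$ is at most $r_1$. Thus $\mathbb EN^2=\Omega(A^3/d)$, which proves Theorem 6.4. ∎

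### C.3 Proof of Proposition 6.5

Fix $\delta\in(0,1)$ and choose $s$ with $Q(X<s)=\delta$. The event $X_{v_1}<s$ has a positive probability that does not depend on $n$.

Fix a sibling of $v_1$. On this event, before selecting $v_1$, the rule selects every node reached from that sibling by a path on which all estimates are at least $s$. The expected number of such leaves is $b^{d-1}(1-\delta)^d$. By independence and Jensen's inequality, $\mathbb EN^2=\Omega(n^2(1-\delta)^{2d})$. Since $\delta$ is arbitrary and $N\le n$, the claim follows. ∎

## Appendix D. Analysis for Random Graph

### D.1 The ancestors

Let $a_j$ count the ancestors among the vertices $n-j,\dots,n$. Then $a_0=1$. Given the past, $a_{j+1}-a_j$ is a Bernoulli variable with mean $1-(1-p)^{a_j}$, which lies in $[pa_j-p^2a_j^2/2,\ pa_j]$. By induction,
$$\mathbb Ea_j\le(1+p)^j\le n^c,\qquad\mathbb E[a_j(a_j+1)]\le2(1+2p)^j\le2n^{2c}. \tag{11}$$
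The lower estimate on the mean gives
$$\frac{\mathbb Ea_j}{(1+p)^j}\ge1-p^2\sum_{i<j}(1+p)^i\ge1-pn^c=1-o(1). \tag{12}$$

We claim that, with probability bounded away from zero, the graph has $\Omega(n^c)$ roots that are ancestors and $\Omega(n/\log n)$ roots that are not. Call such a graph *typical*.

Let $V_0$ be the first $\lfloor1/(4p)\rfloor$ vertices. The expected number of edges inside $V_0$ is at most $|V_0|/8$. So with probability at least $3/4$, at least half of $V_0$ consists of roots.

Independently, by (11), (12) and the Paley–Zygmund inequality, there are $\Omega(n^c)$ ancestors outside $V_0$ with probability $\Omega(1)$. Each root in $V_0$ then has an edge to one of them independently with probability $\Omega(pn^c)$. This gives $\Omega(n^c)$ root ancestors with high probability. Finally, $|\mathcal A|\le n^c\log n=o(|V_0|)$ with high probability by (11). The claim follows.

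### D.2 Upper bound

Whatever the subgoal types, some ancestor outside $IS$ is always controllable. The ratio $\Lambda$ is increasing in the estimate. So the causal effect rule selects only subgoals with
$$\Lambda(X_v)\ge\Lambda_{\min}:=\min_{u\in\mathcal A}\Lambda(X_u).$$

Fix $0<\alpha\le1/3$, and let $\lambda=\mathbb E_Q\Lambda^\alpha=\mathbb E_P\Lambda^{\alpha-1}$. Given the graph and $\Lambda_{\min}$, the number of such non-ancestors is binomial with mean at most $\nu=n\lambda\Lambda_{\min}^{-\alpha}$. Since $2\alpha\le1-\alpha$, Jensen's inequality gives
$$\mathbb E\nu^2\le n^2\lambda^2\big(\lambda\,\mathbb E|\mathcal A|\big)^{2\alpha/(1-\alpha)}\le n^{2+2c\alpha/(1-\alpha)-2\alpha r}.$$

Take $\alpha=1-\sqrt{c/r}$ if $c<r\le9c/4$, and $\alpha=1/3$ if $r\ge9c/4$. If $r\le c$, use $N\le n$. With (11), we obtain $\mathbb EN^2=O(n^{2c}+n^{\varphi(r)})$. By the Chernoff bound, all out-degrees are at most $\log^2n$ except with probability $n^{-\omega(1)}$. Now (1) gives the upper bound.

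### D.3 Lower bound

With AND subgoals, every ancestor must be selected. Typical graphs therefore give $\mathbb EN^2=\Omega(n^{2c})$.

Fix a typical graph and $z\in[0,\sqrt r]$. Let $I$ be the interval of length $1/\mu$ with left end $z\sqrt{2\log n}$. On $I$, the ratio $\Lambda$ varies by a factor of at most $e$, and
$$Q(I)=n^{-z^2+o(1)},\qquad P(I)=n^{-(\sqrt r-z)^2+o(1)}.$$
With probability $\Omega(\min\{1,n^cP(I)\})$, some root ancestor has its estimate in $I$. Let $u$ be the first such vertex. Let $R$ consist of $u$ and all non-ancestor roots with estimates in $I$.

Condition on $R$, on all names and estimates outside $R$, and on the unordered set of (name, estimate) pairs in $R$. A matching of these pairs to the vertices of $R$ has conditional probability proportional to the value of $\Lambda$ that it assigns to $u$.

Reveal the vertex behind a pair when the strategy selects it. No edge at an unselected root is ever discovered, so the run depends only on the revealed part of the matching. After $j$ selections in $R$ that miss $u$, the next one hits $u$ with probability at most $e/(|R|-j)$. Hence $N\ge|R|/12$ with conditional probability at least $3/4$.

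The number of non-ancestors in $R$ is independent of the ancestors' estimates and has mean $n^{1-z^2+o(1)}$. By Jensen's inequality,
$$\mathbb EN^2\ge n^{2-2z^2+\min\{0,\ c-(\sqrt r-z)^2\}-o(1)}.$$
In the three ranges of $r$, take $z=0$, $z=\sqrt r-\sqrt c$ and $z=\sqrt r/3$, respectively. The exponent equals $\varphi(r)$ in each case. This proves Theorem 6.6. ∎
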